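\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wT}{\widetilde T}
\newcommand{\app}[2]{\bigskip\noindent{\bf APPENDIX #1: #2.}%
\setcounter{equation}{0}\renewcommand{\theequation}{#1.\arabic{equation}}}

\begin{document}

\begin{center}
{\Large\bf Mean Square Stabilization of a Constant-Coefficient\\[0.4ex]
Stochastic Heat Equation by Linear Time-Invariant\\[0.4ex]
Boundary Feedback Takes Asymptotically\\[0.8ex]
One Point Sensor per Unstable Mode}
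\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\noindent{\bf Abstract:} We consider the heat equation $dy=(y_{xx}+ay)dt+\sigma y\,dB$ on $(0,1)$, with constant $a$ and Neumann actuation at one end. Without noise, it can be stabilized by a linear time-invariant (LTI) controller from one point sensor. Let $\sigma\ne0$ and $R=\sqrt{a+\sigma^2/2}\ge2$, so that $\lfloor R/\pi\rfloor+1$ modes are unstable in mean square. We prove that every mean square stabilizing LTI controller fed by point sensors, of any order and any gain, uses at least
\[
R/\pi-c_0R^{1/3}\log^{2/3}(R+R/|\sigma|)
\]
sensors, where $c_0$ is an absolute constant. Conversely, with $m>R/\pi+1/2$ point sensors, a disturbance observer-based LTI controller stabilizes the equation exponentially, in mean square and almost surely, and rejects a boundary disturbance generated by a known observable exogenous system. Hence, for fixed $a$, the noise tolerance of LTI control with $m$ point sensors is finite and is asymptotic to $\sqrt2\pi m$. For fixed $\sigma\ne0$, however small, the number of sensors that LTI control needs is asymptotic to $\sqrt a/\pi$ as $a\to\infty$.
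\vspace{3mm}

\noindent{\bf Keywords:} Stochastic heat equation; boundary control; pointwise measurement; fundamental limitation; disturbance rejection.
\vspace{3mm}

\noindent{\bf AMS subject classifications:} 93E15, 93C20, 93B52, 35K05, 30D15.

\section{Introduction}

Sensors are scarce in most distributed parameter systems, and the usual remedy is to replace the missing measurements by an observer. For deterministic parabolic equations in one space dimension this works very well. A single pointwise measurement allows boundary stabilization, however many modes are unstable. The observer may be a partial differential equation (PDE) obtained by backstepping \cite{SK}, or a finite-dimensional system obtained by modal decomposition \cite{KF,LP}. In both cases the controller is linear and time-invariant (LTI). Designs in which the number of sensors grows with the instability are also known, see for instance \cite{FB,AT} for in-domain actuation.

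Parabolic equations with multiplicative noise have been studied more recently. Wu, Zhou, Deng and Guo \cite{WZDG} applied disturbance observer-based control (DOBC) to an anti-stable stochastic heat equation with an unknown boundary disturbance. Their controller is LTI and reads one pointwise and two average-type signals. They observed, for a harmonic disturbance, that it can be tuned to tolerate arbitrarily strong noise. They also noted that the averages can be implemented with finitely many sensors, and they left open the design from pointwise measurements alone. Wang, Katz and Fridman \cite{WKF} constructed finite-dimensional observer-based boundary controllers from linear matrix inequalities that are feasible when the noise is small enough. Sampled-data and multi-dimensional versions appear in \cite{WF1,WF2}. With in-domain state feedback, arbitrary mean square decay rates were obtained in \cite{HLP,AHR}.

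All these results give sufficient conditions. They do not tell whether a restriction on the noise comes from the design or from the sensors. In finite dimensions, multiplicative noise is known to create thresholds that no controller can pass \cite{AKG,DPRZ}. Here, however, the noise commutes with the dynamics, so it does not obstruct state feedback, and a sensor at the boundary observes every mode. To our knowledge, no earlier result excludes that an LTI controller with one point sensor could cope with any noise intensity.

In this paper we find, to leading order, how far the result of \cite{WZDG} extends to LTI control by pointwise measurements when the reaction coefficient $a$ is constant. The contributions are as follows.
a)~We prove a lower bound on the number of point sensors that holds for all mean square stabilizing LTI controllers, including infinite-dimensional ones, and for all sensor locations. It is asymptotic to the number of unstable modes, unless the noise intensity is exponentially small in that number.
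b)~We construct a DOBC law that attains the bound asymptotically and rejects the disturbance generated by any known observable exogenous system. Apart from the disturbance observer it is static. Thus, in the above range of noise, LTI state observers can save only a vanishing fraction of the sensors.
c)~We deduce the sharp asymptotics, as $m\to\infty$, of the largest noise intensity and the largest decay rate that LTI control can reach with $m$ point sensors.

The main new step is to show that a dynamic controller which survives the noise forces the existence of a static feedback, with complex gains and the same sensors, that has few unstable eigenvalues. The tools are classical. We use the extremal norm of Rota and Strang \cite{RS}, the Poisson--Jensen inequality, long used for feedback limitations \cite{FL}, and the method of P\'olya and Szeg\H{o} for counting zeros of exponential sums in a strip \cite[Part III, Problem 206.2]{PS}. The general principle that mean square stability implies deterministic robustness is also known, see \cite{GS} and the references therein.

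Section \ref{Se2} describes the plant and the class of controllers. Section \ref{Se3} states the lower bound, the matching design and their consequences. Section \ref{Se4} treats the example of \cite{WZDG}, and Section \ref{Se5} concludes. The lemmas and theorems are proved in Appendices A--E.

\section{Problem formulation and preliminaries}\label{Se2}

We write $H=L^2(0,1)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, and we complexify $H$ when Laplace transforms are taken. The Laplace transform of $g$ is $\widetilde g$. Zeros are counted with multiplicity. The process $B$ is a standard scalar Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},P)$ satisfying the usual conditions. We shall often use the inequality
\begin{equation}\label{trace}
\max_{[0,1]}|v|^2\le\|v\|^2+2\|v\|\,\|v'\|,\qquad v\in H^1(0,1).
\end{equation}

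The plant is that of \cite{WZDG}, with real constants $a$ and $\sigma$:
\begin{equation}\label{plant}
\left\{\begin{array}{l}
dy(x,t)=y_{xx}(x,t)dt+ay(x,t)dt+\sigma y(x,t)dB(t),\\
y_x(0,t)=0,\qquad y_x(1,t)=u(t)+w(t),\\
y(x,0)=y_0(x).
\end{array}\right.
\end{equation}
Here $u$ is the control. The disturbance $w$ is the output of
\begin{equation}\label{exo}
\dot\xi(t)=A\xi(t),\qquad w(t)=C\xi(t),
\end{equation}
where $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{1\times n}$ are known and $\xi(0)$ is not. The following assumption is needed only for the design.

\medskip
{\bf Assumption (A1).} The pair $(A,C)$ is observable.
\medskip

A weak solution of \eqref{plant} is an adapted process $y$ that belongs to $L^2(\Omega;C([0,t_1];H))$ and to $L^2(\Omega\times(0,t_1);H^1(0,1))$ for every $t_1>0$, starts at $y_0$, and satisfies
\[
d\langle y,\varphi\rangle=\big[-\langle y_x,\varphi'\rangle+a\langle y,\varphi\rangle+(u+w)\varphi(1)\big]dt+\sigma\langle y,\varphi\rangle dB
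\]
for all real $\varphi\in H^1(0,1)$.

\begin{definition}\label{defK}
An \emph{LTI controller with $m$ point sensors} consists of distinct points $x_1,\dots,x_m\in[0,1]$ and a $\mathbb C^{1\times m}$-valued function $K$ that is bounded and holomorphic in some half-plane $\re s>\gamma_0$ and real for real $s$. With $Sv=(v(x_1),\dots,v(x_m))^\top$, the control is
\[
u=\mathcal KSy,
\]
where $\mathcal K$ is the causal operator with transfer function $K$, started at rest and applied path by path.
\end{definition}

The class contains static gains, finite-dimensional compensators of any order, controllers with delays, and all well-posed infinite-dimensional linear systems. The controller may be unstable, and it may depend on $a$ and $\sigma$. For $w=0$ the closed loop has a unique weak solution, see Appendix A.

\begin{definition}\label{defrate}
Let $\alpha\ge0$. A controller \emph{achieves the rate $\alpha$} if, for $w=0$ and every deterministic $y_0\in H$,
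\begin{equation}\label{rate}
\E\int_0^\infty e^{2\alpha t}\|y(\cdot,t)\|^2dt<\infty .
\end{equation}
It is \emph{stabilizing} if it achieves the rate $0$.
\end{definition}

Mean square exponential stability in the sense of \cite{WZDG} implies \eqref{rate} with $\alpha=0$. The lower bound will assume only \eqref{rate}, whereas the design will give a stronger estimate.

\begin{remark}
Suppose that $a+\sigma^2/2+\alpha\ge0$ and put
\begin{equation}\label{defR}
R=\sqrt{a+\sigma^2/2+\alpha}.
\end{equation}
If $u=w=0$, the second moment of the mode $\cos(j\pi x)$ is proportional to $e^{(2a+\sigma^2-2j^2\pi^2)t}$. Exactly $\lfloor R/\pi\rfloor+1$ modes therefore violate \eqref{rate}. For $\alpha=0$ we call them the unstable modes.
\end{remark}

\section{Sensor lower bound, DOBC design and main results}\label{Se3}

Fix an LTI controller with $m$ point sensors. Let $T(t)y_0$ be the state of the plant at time $t$ when this controller is used with $\sigma=0$ and $w=0$. Since the controller has memory, $T$ is in general not a semigroup. Stability under noise nevertheless bounds all values of its Laplace transform in one norm.

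\begin{lemma}\label{lemA}
Suppose that $\sigma\ne0$ and that the controller is stabilizing. Then $\wT$ is holomorphic in $\re s>0$, and there is an equivalent norm $\|\cdot\|_*$ on $H$ such that
\begin{equation}\label{contr}
\|\wT(s)g\|_*\le\frac{\|g\|_*}{|\sigma|\sqrt{2\re s}},\qquad \re s>0,\quad g\in H.
\end{equation}
\end{lemma}

{\bf Proof.} See Appendix A.
\medskip

The constants relating $\|\cdot\|_*$ to $\|\cdot\|$ depend on the controller and may be very large. They cancel in the next lemma, which concerns functions of the form
\begin{equation}\label{defF}
F(q)=b_0\,q\sinh q+\sum_{j=1}^mb_j\cosh(x_jq),\qquad b_0,\dots,b_m\in\mathbb C,\quad b_0\ne0.
\end{equation}
Such an $F$ is the characteristic function of the static feedback $u=-b_0^{-1}\sum_jb_jy(x_j,t)$. That is, the eigenvalues of the corresponding noise-free loop are the numbers $a+q^2$ with $F(q)=0$.

\begin{lemma}\label{lemB}
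Suppose that $\sigma\ne0$, that $a+\sigma^2/2>1$, and that the controller is stabilizing. Put
\[
\rho=\sqrt{a+\sigma^2/2-1},\qquad \kappa=1+1/|\sigma|,\qquad \zeta_q=q^2+\rho^2 .
\]
Then there is a function $F$ of the form \eqref{defF}, with the same points $x_j$, such that
\begin{equation}\label{few}
\sum_{F(q)=0,\ \re\zeta_q>0}\frac{r\re\zeta_q}{r^2+|\zeta_q|^2}\le40\log(4\kappa r)\qquad\text{for all }r\ge1.
\end{equation}
\end{lemma}

{\bf Proof.} See Appendix B.
\medskip

The region $\re\zeta_q>0$ contains the strip $|\im q|<\rho$. By the count of P\'olya and Szeg\H{o}, $F$ has at least $2\rho/\pi-2m-O(1)$ zeros in this strip. This does not yet conflict with \eqref{few}, because the gains are unrestricted and the zeros could be spread over a very long part of the strip. We therefore need a localized count. Let $\nu(t,h)$ be the number of zeros of $F$ with $|\re q|\le t$ and $|\im q|\le h$, and put
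\[
\nu_\tau=\nu(4\tau,\tau/2)-\nu(\tau,\tau/2).
\]

\begin{lemma}\label{lemC}
There is an absolute constant $c$ such that, for every $F$ of the form \eqref{defF} and all $0<h\le\tau$,
\begin{equation}\label{count}
\frac{2h}{\pi}\le N+\nu(2\tau,h)+c\,\frac h\tau\Big(N+\sum_{l=0}^\infty2^{-l}\nu_{2^l\tau}\Big),\qquad N=2m+3.
\end{equation}
\end{lemma}

{\bf Proof.} See Appendix C.
\medskip

Lemmas \ref{lemB} and \ref{lemC} together give the main result.

\begin{theorem}\label{lower}
There is an absolute constant $c_0$ with the following property. Let $a\in\mathbb R$, $\sigma\ne0$ and $\alpha\ge0$ be such that $R\ge2$ in \eqref{defR}. If an LTI controller with $m$ point sensors achieves the rate $\alpha$ for \eqref{plant}, then
\begin{equation}\label{main}
m\ \ge\ \frac R\pi-c_0R^{1/3}\log^{2/3}\Big(R+\frac R{|\sigma|}\Big).
\end{equation}
\end{theorem}

{\bf Proof.} See Appendix D.
\medskip

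We now show that the leading term of \eqref{main} is attained, even in the presence of the disturbance. Let $d=2m-1$. We place the sensors at $x_j=(2j-1)/d$, so that $x_m=1$, and combine their readings with binomial weights:
\begin{equation}\label{defZ}
Z(t)=\ell(y(\cdot,t)),\qquad \ell(v)=2^{1-d}\sum_{j=1}^m\binom d{m-j}v(x_j).
\end{equation}
By the binomial theorem,
\begin{equation}\label{binom}
\ell(\cosh(q\,\cdot))=\cosh^d(q/d).
\end{equation}
Hence the noise-free heat equation constrained by $Z=0$ has its spectrum in $(-\infty,a-\pi^2(m-\frac12)^2]$. Following the classical high-gain and internal model ideas, we take
\begin{equation}\label{dobc}
\left\{\begin{array}{l}
\dot{\widehat\xi}(t)=A\widehat\xi(t)-kLZ(t),\qquad \widehat w(t)=C\widehat\xi(t),\\
u(t)=-kZ(t)-\widehat w(t),
\end{array}\right.
\end{equation}
where $k>0$ and $L\in\mathbb R^{n\times1}$. For $\widehat\xi(0)=0$ this is a controller in the sense of Definition \ref{defK}. We write $\eta=\widehat\xi-\xi$ for the estimation error.

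\begin{theorem}\label{upper}
Suppose that Assumption (A1) holds, and that $m\ge1$, $\alpha\ge0$ and $\bar\sigma\ge0$ satisfy
\begin{equation}\label{cond}
a+\bar\sigma^2/2+\alpha<\pi^2(m-\tfrac12)^2 .
\end{equation}
Choose $L$ so that $A+LC+\alpha I$ is Hurwitz. Then there are $\alpha'>\alpha$ and $k_0>0$ such that the following holds for each $k\ge k_0$. For all $|\sigma|\le\bar\sigma$ and all square integrable $\mathcal F_0$-measurable initial values, the closed loop \eqref{plant}, \eqref{exo}, \eqref{defZ}, \eqref{dobc} has a unique weak solution, and
\begin{equation}\label{supest}
\E\sup_{t\ge0}e^{2\alpha't}\big(\|y(\cdot,t)\|^2+|\eta(t)|^2\big)\le M\,\E\big(\|y_0\|^2+|\eta(0)|^2\big),
\end{equation}
where $M$ is independent of $\sigma$ and of the initial values. In particular, $y$ and $\widehat w-w$ decay exponentially, both in mean square and almost surely.
\end{theorem}

{\bf Proof.} See Appendix E.
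\medskip

Let $m_*(a,\sigma,\alpha)$ be the least number of point sensors with which an LTI controller achieves the rate $\alpha$. Let $\sigma_*(m,a)$ be the supremum of the intensities $|\sigma|$ for which a stabilizing LTI controller with $m$ point sensors exists.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] If $R\to\infty$, $\sigma\neq0$ and $\log(1+1/|\sigma|)=o(R)$, then $m_*(a,\sigma,\alpha)=(1+o(1))R/\pi$. In particular, $m_*(a,\sigma,0)\sim\sqrt a/\pi$ as $a\to\infty$, for each fixed $\sigma\ne0$.
\item[(ii)] For fixed $a$, the tolerance $\sigma_*(m,a)$ is finite for every $m$, and
\[
\sigma_*(m,a)=\sqrt2\,\pi m+O(m^{1/3}\log^{2/3}m)\qquad\text{as }m\to\infty.
\]
\item[(iii)] For fixed $a$ and $\sigma\ne0$, the supremum of the rates achieved by LTI controllers with $m$ point sensors is $(1+o(1))\pi^2m^2$ as $m\to\infty$.
\item[(iv)] There is an absolute constant $c_1>0$ such that, for $0<\varepsilon<1$ and all $a\ge a_0(\varepsilon)$,
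\[
m\le(1-\varepsilon)\sqrt a/\pi\quad\text{implies}\quad\sigma_*(m,a)\le\exp(-c_1\varepsilon^{3/2}\sqrt a).
\]
\end{itemize}
\end{corollary}

{\bf Proof.} By Theorem \ref{upper}, $m$ sensors suffice if $R<\pi(m-\frac12)$. With \eqref{main}, this gives (i). If $|\sigma|$ is bounded below by a positive constant, then \eqref{main} bounds $R$ for each $m$, and gives $R\le\pi m+O(m^{1/3}\log^{2/3}m)$ as $m\to\infty$. Solving \eqref{defR} for $|\sigma|$ and for $\alpha$ yields (ii) and (iii). In (iv) we have $R\ge\sqrt a$, so $m\le(1-\varepsilon)R/\pi$. Then \eqref{main} forces
\[
\log(1+1/|\sigma|)\ge\big(\varepsilon/(\pi c_0)\big)^{3/2}R-\log R,
\]
and the claim follows for large $a$. \hfill$\Box$

\begin{remark}
The dependence on $\sigma$ in \eqref{main} cannot simply be dropped, since for $\sigma=0$ one sensor suffices for every $a$ \cite{SK}. By Corollary \ref{cor}(iv), every such one-sensor LTI design loses mean square stability under a noise that is exponentially small in $\sqrt a$. Corollary \ref{cor}(ii) applies in particular to the controller of \cite{WZDG} once its averages are replaced by quadrature rules. Its noise tolerance then stays below a bound that depends only on $a$ and the number of nodes, whatever the nodes, the weights and the tuning.
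\end{remark}

\begin{remark}
Theorem \ref{lower} concerns second moments and the controllers of Definition \ref{defK}. It makes no claim about nonlinear or time-varying controllers, controllers that measure $B$, non-local sensors, or stabilization in the almost sure sense alone.
\end{remark}

\section{An example}\label{Se4}

The plant simulated in \cite{WZDG} has $a=4\pi^2+1.005$, $\sigma=0.1$ and
\[
A=\begin{bmatrix}0&2\\-2&0\end{bmatrix},\qquad C=[1,\ 0].
\]
It has three unstable modes. With $m=3$ and the gain $L=[-5,\ -1]^\top$ used there, the signal \eqref{defZ} is
\[
Z(t)=\tfrac1{16}\big[10\,y(\tfrac15,t)+5\,y(\tfrac35,t)+y(1,t)\big],
\]
and \eqref{dobc} is a controller of order two. For $\alpha=0$, condition \eqref{cond} reads $\bar\sigma^2<4.5\pi^2-2.01$. Thus, for large $k$, three point sensors stabilize the plant and reject the disturbance for all $|\sigma|\le6.5$. Four sensors allow $|\sigma|\le12.6$, and five allow $|\sigma|\le17.8$. The increments tend to $\sqrt2\pi\approx4.44$, and by Corollary \ref{cor}(ii) no LTI design has a larger asymptotic slope. We have not estimated $c_0$, so we do not claim that these particular values are optimal.

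\section{Concluding remarks}\label{Se5}

For the stochastic heat equation with constant coefficients, we have found to leading order how many point sensors LTI boundary control needs. Unless the noise is exponentially small, the answer is one sensor per unstable mode. The lower bound reduces an arbitrary dynamic controller to a static feedback with few unstable eigenvalues. The upper bound is attained by a binomial combination of the measurements together with a disturbance observer. Two questions remain open. We do not know whether dynamic compensation can save an unbounded number of sensors within the error term of \eqref{main}. We also do not know the corresponding law for a variable coefficient $a(x)$, for which the characteristic function is no longer an exponential sum.

\app{A}{Proof of Lemma \ref{lemA}}

{\bf Step 1: Well-posedness.} This step holds for every $\sigma$ and every controller of Definition \ref{defK}. For $\gamma\ge\max\{1,2a,\gamma_0+1\}$, write
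\[
[v]^2=\gamma\|v\|^2+\|v'\|^2,\qquad \E_\gamma X=\E\int_0^\infty e^{-2\gamma t}X(t)dt.
\]
By \eqref{trace}, $\max|v|^2\le2\gamma^{-1/2}[v]^2$. Let $u$ and $g$ be adapted, with $\E_\gamma(u^2+\|g\|^2)<\infty$. By the variational theory \cite[Chapter 4]{LR}, the problem
\[
dy=(y_{xx}+ay)dt+g\,dB,\qquad y_x(0,t)=0,\quad y_x(1,t)=u(t),\quad y(0)=y_0
\]
has a unique weak solution. It\^o's formula for $e^{-2\gamma t}\|y\|^2$ and the bound $2|u\,y(1,t)|\le\frac12[y]^2+4\gamma^{-1/2}u^2$ give
\[
\E_\gamma[y]^2\le2\|y_0\|^2+\E_\gamma\big(8\gamma^{-1/2}u^2+2\|g\|^2\big).
\]
Take $u=\mathcal KS\bar y$ and $g=\sigma\bar y$, where $\bar y$ is adapted and $\E_\gamma[\bar y]^2<\infty$. Then $u$ is adapted by causality, and Plancherel's theorem gives $\E_\gamma u^2\le2m\gamma^{-1/2}\sup|K|^2\,\E_\gamma[\bar y]^2$. Hence the affine map $\bar y\mapsto y$ has Lipschitz constant $O(\gamma^{-1/2})$ in the norm $(\E_\gamma[\cdot]^2)^{1/2}$. For large $\gamma$ it has a fixed point, which solves the closed loop. By causality the same estimates hold on finite time intervals, and this gives uniqueness.

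For $\sigma=0$ the same energy estimate shows that $T(t)$ is strongly continuous and exponentially bounded. For large $\re s$, the function $v=\wT(s)g$ belongs to $H^2(0,1)$ and solves
\begin{equation}\label{bvp}
(s-a)v-v''=g,\qquad v'(0)=0,\qquad v'(1)=K(s)Sv .
\end{equation}
It is the only solution, as one sees by testing the homogeneous problem with $v$ and using \eqref{trace}.

For general $\sigma$, take the Laplace transform of the weak formulation. It shows that $\widetilde y(s)$ solves \eqref{bvp} with $g=y_0+\sigma\int_0^\infty e^{-st}y(t)dB(t)$. The stochastic Fubini theorem and the uniqueness of Laplace transforms now give
\begin{equation}\label{volt}
y(t)=T(t)y_0+\sigma\int_0^tT(t-\tau)y(\tau)dB(\tau).
\end{equation}

{\bf Step 2: Products of the operators $\wT(s)$.} For a bounded operator $Q$ on $H$, put $\mathcal J(Q)=\E\int_0^\infty\|Qy(t)\|^2dt$. By \eqref{rate} and the uniform boundedness principle, there is $M$ such that $\mathcal J(I)\le M^2\|y_0\|^2$ for all $y_0$. Apply $Q$ to \eqref{volt}. It\^o's isometry and Tonelli's theorem give
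\[
\mathcal J(Q)=\int_0^\infty\|QT(t)y_0\|^2dt+\sigma^2\int_0^\infty\mathcal J(QT(t))dt.
\]
We iterate this identity, starting from $Q=I$, and discard nonnegative terms. For every $l\ge1$ we obtain
\[
\sigma^{2(l-1)}\int_{(0,\infty)^l}\|T(t_1)\cdots T(t_l)y_0\|^2dt_1\cdots dt_l\le M^2\|y_0\|^2 .
\]
Since $T(t)$ is real, this also holds for complex $y_0$. The case $l=1$ shows that $\wT$ is holomorphic in $\re s>0$. Put $U(s)=|\sigma|\sqrt{2\re s}\,\wT(s)$. The Cauchy--Schwarz inequality gives
\[
\|U(s_1)\cdots U(s_l)\|\le M|\sigma|\qquad\text{whenever }\re s_1,\dots,\re s_l>0.
\]
As in \cite{RS}, define $\|g\|_*=\sup_\Pi\|\Pi g\|$, where $\Pi$ runs over the identity and all such finite products. Then $\|g\|\le\|g\|_*\le\max\{1,M|\sigma|\}\|g\|$ and $\|U(s)g\|_*\le\|g\|_*$. This is \eqref{contr}. \hfill$\Box$

\app{B}{Proof of Lemma \ref{lemB}}

{\bf Step 1: A bounded holomorphic right inverse.} Let
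\[
\mathcal D=\{v\in H^2(0,1):v'(0)=0\},\qquad \mathcal D_0=\{v\in\mathcal D:v'(1)=0,\ Sv=0\}.
\]
The operator $\mathcal Lv=v''+\rho^2v$ with domain $\mathcal D$ is closed. Write $s=z+1+\sigma^2/2$, so that $(s-a)v-v''=(z+\sigma^2-\mathcal L)v$. For large $\re s$, the unique solvability of \eqref{bvp} shows that $\wT(s)$ maps $H$ into $\mathcal D$ and that
\begin{equation}\label{ident}
(z+\sigma^2-\mathcal L)\wT(s)=I,\qquad \wT(s)(z+\sigma^2-\mathcal L)v=v\quad(v\in\mathcal D_0).
\end{equation}
These statements extend to $\re s>0$ by analytic continuation. For the first two, note that $s\mapsto(\wT(s)g,(z+\sigma^2)\wT(s)g-g)$ is holomorphic and, for large $\re s$, takes its values in the graph of $\mathcal L$, which is a closed subspace. No continuation of $K$ is needed.

Now let $\re z>0$. By \eqref{contr}, $\|\wT(s)\|_*\le(|\sigma|\sqrt{2+\sigma^2})^{-1}<\sigma^{-2}$. Therefore
\[
G(z)=\wT(s)\big(I-\sigma^2\wT(s)\big)^{-1}
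\]
is holomorphic, maps $H$ into $\mathcal D$, and satisfies
\begin{equation}\label{Gbound}
\|G(z)\|_*\le\frac1{|\sigma|\sqrt{2+\sigma^2}-\sigma^2}=\frac{\sqrt{2+\sigma^2}+|\sigma|}{2|\sigma|}\le\kappa .
\end{equation}
By \eqref{ident}, $(z-\mathcal L)G(z)=I$ on $H$ and $G(z)(z-\mathcal L)=I$ on $\mathcal D_0$.

{\bf Step 2: A family of characteristic functions.} For $p\in\mathbb C$, let
\[
\phi_p(x)=\cosh\big(x\sqrt{p-\rho^2}\big),\qquad \beta(p)=\|\phi_p\|_*>0.
\]
The function $\phi_p$ is entire in $p$ and spans the kernel of $p-\mathcal L$. Let $\mathcal E$ be the complex span of the $m+1$ linearly independent entire functions $p\mapsto\phi_p'(1)$ and $p\mapsto\phi_p(x_j)$. We give $\mathcal E$ the norm
\[
\|f\|_{\mathcal E}=\sup_{p\in\mathbb C}\frac{|f(p)|}{(1+|p|)\beta(p)} .
\]
The supremum is finite, because $\phi_p''=(p-\rho^2)\phi_p$ implies that $\|\phi_p\|_{H^2}$ is at most a constant times $(1+|p|)\|\phi_p\|$.

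For $v\in\mathcal D$ and $\re z>0$, the function $v-G(z)(z-\mathcal L)v$ lies in the kernel of $z-\mathcal L$. It thus equals $\mu_z(v)\phi_z$ for a linear functional $\mu_z$ on $\mathcal D$. Since $\mu_z$ vanishes on $\mathcal D_0$, it is a linear combination of $v'(1),v(x_1),\dots,v(x_m)$. Hence $f_z(p):=\mu_z(\phi_p)$ defines an element $f_z$ of $\mathcal E$, and
\[
\phi_p-(z-p)G(z)\phi_p=f_z(p)\phi_z .
\]
This identity shows that $f_z(z)=1$ and that $f_z(p)$ is holomorphic in $z$. Taking norms and using \eqref{Gbound}, we get
\begin{equation}\label{key}
|f_z(p)|\,\beta(z)\le\kappa(1+|z|)(1+|p|)\,\beta(p),\qquad \re z>0,\quad p\in\mathbb C .
\end{equation}

{\bf Step 3: One function that is nearly extremal at all scales.} For $l\ge0$, put
\[
r_l=4^l,\qquad g_l=\frac{\beta(r_l)}{\kappa(1+r_l)}f_{r_l}.
\]
By \eqref{key}, $\|g_l\|_{\mathcal E}\le1$. Let $g_{-1}$ be a multiple of $p\mapsto\phi_p'(1)$ with norm one. Take independent random numbers $\chi_l$, $l\ge-1$, uniformly distributed in the unit disc, and set
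\[
f=\sum_{l\ge-1}2^{-l-2}\chi_lg_l\in\mathcal E.
\]
Then $\|f\|_{\mathcal E}\le1$, and the coefficient of $\phi_p'(1)$ in $f$ is nonzero almost surely. Fix $l\ge0$ and condition on all the variables except $\chi_l$. The event $|f(r_l)|<2^{-2l-3}g_l(r_l)$ confines $\chi_l$ to a disc of radius $2^{-l-1}$, so its probability is at most $4^{-l-1}$. These bounds sum to $1/3$. We can therefore fix $f\in\mathcal E$, with nonzero coefficient of $\phi_p'(1)$, such that
\begin{equation}\label{fprop}
\|f\|_{\mathcal E}\le1,\qquad |f(r_l)|\ge\frac{\beta(r_l)}{8\kappa r_l(1+r_l)}\quad\text{for all }l\ge0 .
\end{equation}

{\bf Step 4: The zeros of $f$.} Let $r=r_l$ and consider the holomorphic function
\[
\Phi(z)=\frac{f(z)f_z(r)}{(1+z)^2},\qquad \re z>0.
\]
When the bound $|f(z)|\le(1+|z|)\beta(z)$ is combined with \eqref{key}, the unknown factor $\beta(z)$ cancels. Since $(1+|z|)^2\le2|1+z|^2$, we obtain from \eqref{key} and \eqref{fprop} that
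\[
\sup|\Phi|\le2\kappa(1+r)\beta(r),\qquad |\Phi(r)|\ge\frac{\beta(r)}{8\kappa r(1+r)^3}.
\]
Every zero $\zeta$ of $f$ with $\re\zeta>0$ is a zero of $\Phi$. Dividing $\Phi$ by the corresponding Blaschke factors and applying the maximum principle gives
\[
\sum_\zeta\log\Big|\frac{r+\bar\zeta}{r-\zeta}\Big|\le\log\frac{\sup|\Phi|}{|\Phi(r)|}\le\log\big(16\kappa^2r(1+r)^4\big)\le5\log(4\kappa r).
\]
Moreover,
\[
\log\Big|\frac{r+\bar\zeta}{r-\zeta}\Big|=-\frac12\log\Big(1-\frac{4r\re\zeta}{|r+\zeta|^2}\Big)\ge\frac{2r\re\zeta}{|r+\zeta|^2}\ge\frac{r\re\zeta}{r^2+|\zeta|^2}.
\]
For arbitrary $r\ge1$, choose $l$ with $r_l\le r<4r_l$. Then $r/(r^2+|\zeta|^2)\le4r_l/(r_l^2+|\zeta|^2)$, so
\[
\sum_\zeta\frac{r\re\zeta}{r^2+|\zeta|^2}\le20\log(4\kappa r).
\]
Finally, $F(q)=f(q^2+\rho^2)$ has the form \eqref{defF}, and each zero of $f$ corresponds to two zeros of $F$. This proves \eqref{few}. \hfill$\Box$

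\app{C}{Proof of Lemma \ref{lemC}}

In this appendix $q=t+\ii v$ with real $t$ and $v$, and $c$ denotes absolute constants.

{\bf Step 1: Horizontal segments.} We claim that on a horizontal segment free of zeros of $F$, any two values of a continuous branch of $\arg F$ differ by less than $\pi N$. For real $\theta$ and $v$, the function $t\mapsto\im(e^{-\ii\theta}F(t+\ii v))$ is a real linear combination of the at most $2m+4$ functions
\[
e^{\pm t},\qquad te^{\pm t},\qquad e^{\pm x_jt}\quad(1\le j\le m).
\]
By Rolle's theorem it has at most $N=2m+3$ real zeros, unless it vanishes identically \cite[Part V, Problem 75]{PS}. If $\arg F$ ran through an interval $[\theta,\theta+\pi N]$, this function would have $N+1$ zeros. It would then vanish identically, and $\arg F$ would be constant on the segment. This contradiction proves the claim.

Suppose that $F$ has no zero on the boundary of the rectangle $[-t,t]\times[-h,h]$. Since $F$ is even, opposite sides contribute equally in the argument principle. The claim therefore gives
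\begin{equation}\label{argp}
\Big|\nu(t,h)-\frac1\pi\int_{-h}^h\partial_t\log|F(t+\ii v)|\,dv\Big|\le N .
\end{equation}

{\bf Step 2: Averaging.} Fix a smooth function $\psi\ge0$ with support in $(1,2)$ and integral one. Put $\psi_\tau(t)=\psi(t/\tau)/\tau$ and
\[
\lambda_\tau(v)=-\int\psi_\tau'(t)\log|F(t+\ii v)|\,dt .
\]
The function $\lambda_\tau$ is continuous, because locally $\log|F|$ is a smooth function plus finitely many terms $\log|q-q_j|$. Call $v$ regular if $F$ has no zero on the segment $[-2\tau,2\tau]+\ii v$. In a bounded interval, all but finitely many $v$ are regular. At a regular $v$, the Cauchy--Riemann equations and an integration by parts give
\[
\lambda_\tau'(v)=-\int\psi_\tau''(t)\arg F(t+\ii v)\,dt .
\]
Since $\int\psi_\tau''=0$, Step 1 yields $|\lambda_\tau'(v)|\le cN/\tau^2$. Thus $|\lambda_\tau(v)-\lambda_\tau(0)|\le cN|v|/\tau^2$ for all $v$.

For regular $h$, inequality \eqref{argp} holds for all but finitely many $t\in[\tau,2\tau]$. We multiply it by $\psi_\tau(t)$ and integrate. Fubini's theorem applies, because $F'/F$ is locally integrable in the plane. The double integral equals $\int_{-h}^h\lambda_\tau(v)dv$, and hence
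\begin{equation}\label{avg}
\Big|\int\nu(t,h)\psi_\tau(t)dt-\frac{2h}\pi\lambda_\tau(0)\Big|\le N+cN\frac{h^2}{\tau^2}.
\end{equation}
As $\nu(t,h)$ is right continuous in $h$, \eqref{avg} holds for all $h>0$.

{\bf Step 3: Comparison of scales.} Apply \eqref{avg} at the scales $\tau$ and $2\tau$, both times with $h=\tau/2$, and subtract. Since $\nu(t,h)$ is nondecreasing in $t$,
\[
\frac\tau\pi\big(\lambda_{2\tau}(0)-\lambda_\tau(0)\big)\le\nu_\tau+cN .
\]
Because $b_0\ne0$ and $x_j\le1$, we have $\log|F(t)|=t+O(\log t)$ as $t\to+\infty$. So $\lambda_\tau(0)\to1$ as $\tau\to\infty$. Summing over the scales $2^l\tau$ gives
\[
1-\lambda_\tau(0)\le\frac c\tau\Big(N+\sum_{l=0}^\infty2^{-l}\nu_{2^l\tau}\Big).
\]
On the other hand, for $h\le\tau$, \eqref{avg} gives $\frac{2h}\pi\lambda_\tau(0)\le\nu(2\tau,h)+N+cNh/\tau$. The last two inequalities imply \eqref{count}. \hfill$\Box$

\app{D}{Proof of Theorem \ref{lower}}

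The process $e^{\alpha t}y$ solves the closed loop with $a+\alpha$ in place of $a$ and $K(s-\alpha)$ in place of $K(s)$. We may therefore assume that $\alpha=0$. Let $F$, $\rho=\sqrt{R^2-1}$ and $\kappa$ be as in Lemma \ref{lemB}, and put
\[
\Lambda=\log(\kappa R),\qquad \delta=R^{1/3}\Lambda^{2/3}.
\]
Then $\delta\ge1/2$ and $\Lambda\sqrt{R/\delta}=\delta$. We must show that $m\ge R/\pi-c_0\delta$. For $c_0\ge2$ this is trivial if $m>R$ or $\delta>\rho/4$. So assume that $m\le R$ and $\delta\le\rho/4$. Then $N\le4R$ and $\Lambda\le\delta\le R$. Set $h=\rho-\delta$. Below, $c$ denotes absolute constants.

{\bf Step 1: Zeros near the imaginary axis.} Let $q=t+\ii v$ with $|t|\le2\rho$ and $|v|\le h$. Then $\re\zeta_q=\rho^2-v^2+t^2$ satisfies
\[
\rho\delta+t^2\le\re\zeta_q\le5\rho^2,\qquad (\im\zeta_q)^2\le4\rho^2t^2\le4\rho^2\re\zeta_q .
\]
Take $r=\rho^{3/2}\delta^{1/2}\in[1,R^2]$. Then $r^2\le\rho^2\re\zeta_q$, so $r^2+|\zeta_q|^2\le10\rho^2\re\zeta_q$. Each zero in this rectangle thus contributes at least $\frac1{10}\sqrt{\delta/\rho}$ to the sum in \eqref{few}. Therefore
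\begin{equation}\label{near}
\nu(2\rho,h)\le c\Lambda\sqrt{R/\delta}=c\delta .
\end{equation}

{\bf Step 2: Distant zeros.} Let $\tau\ge2\rho$. If $\tau\le|t|\le4\tau$ and $|v|\le\tau/2$, then $\re\zeta_q\ge3\tau^2/4$ and $|\zeta_q|\le17\tau^2$. Hence \eqref{few} with $r=\tau^2$ gives
\begin{equation}\label{far}
\nu_\tau\le c\log(\kappa\tau),\qquad \tau\ge2\rho .
\end{equation}

{\bf Step 3: Conclusion.} Choose the integer $J$ with $R/\delta\le2^J<2R/\delta$, and fix $\tau=2^{J+1}\rho$. Then
\[
h/\tau\le\delta/R,\qquad \log(\kappa\tau)\le\log(8\kappa R^2)\le5\Lambda,\qquad J+1\le c\sqrt{R/\delta}.
\]
By \eqref{near} and \eqref{far},
\[
\nu(2\tau,h)\le\nu(2\rho,h)+\sum_{l=0}^J\nu_{2^{l+1}\rho}\le c\delta+c(J+1)\Lambda\le c\delta,
\]
and
\[
N+\sum_{l=0}^\infty2^{-l}\nu_{2^l\tau}\le4R+c\Lambda\le cR .
\]
Lemma \ref{lemC} now gives $2(\rho-\delta)/\pi\le2m+3+c\delta$. Since $\rho\ge R-1$ and $\delta\ge1/2$, this is \eqref{main}. \hfill$\Box$

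\app{E}{Proof of Theorem \ref{upper}}

The pair $(y,\eta)$ satisfies
\begin{equation}\label{err}
\left\{\begin{array}{l}
dy=(y_{xx}+ay)dt+\sigma y\,dB,\\
y_x(0,t)=0,\qquad y_x(1,t)=-k\ell(y)-C\eta,\\
\dot\eta=A\eta-kL\ell(y).
\end{array}\right.
\end{equation}
By \eqref{trace}, the drift is given by a bounded form on $H^1(0,1)\times\mathbb C^n$ that satisfies G\aa rding's inequality. It therefore generates an analytic semigroup $\mathbb T_k$ on $H\times\mathbb C^n$, and its resolvent is compact. System \eqref{err} has a unique weak solution \cite[Chapter 4]{LR}, which is also its mild solution.

Choose $\alpha'>\alpha$ so that \eqref{cond} holds with $\alpha'$ and $A+LC+\alpha'I$ is Hurwitz. Multiplying $(y,\eta)$ by $e^{\alpha't}$ replaces $a$ by $a+\alpha'$ and $A$ by $A+\alpha'I$ in \eqref{err}. After this replacement, $A+LC$ is Hurwitz, we can fix $b$ with
\begin{equation}\label{defb}
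\bar\sigma^2/2<b<\pi^2d^2/4-a,
\end{equation}
and it suffices to prove \eqref{supest} without the exponential factor. In this appendix, the constants $c$ may depend on the data.

{\bf Step 1: A boundary value problem.} Put $\theta(s)=1+C(sI-A-LC)^{-1}L$. For $\varepsilon\ge0$ consider
\begin{equation}\label{bvpe}
(s-a)v-v''=g,\qquad v'(0)=0,\qquad \ell(v)+\varepsilon\theta(s)v'(1)=0 .
\end{equation}
Here $s$ ranges over $\re s\ge0$ if $\varepsilon>0$. If $\varepsilon=0$, the term with $\theta$ is absent and $s$ ranges over $\re s\ge-b$. We claim that, for small $\varepsilon$, problem \eqref{bvpe} has a unique solution $v=G_\varepsilon(s)g$, and that
\begin{equation}\label{res}
\|G_\varepsilon(s)\|\le\frac c{1+|s|}
\end{equation}
with $c$ independent of $\varepsilon$ and $s$. We also claim that $\|G_\varepsilon(s)-G_0(s)\|\to0$ as $\varepsilon\to0$, for each $s$ with $\re s\ge0$.

Let $q=\sqrt{s-a}$ with $\re q\ge0$. By \eqref{binom}, the problem is uniquely solvable when
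\[
D_\varepsilon(s):=\cosh^d(q/d)+\varepsilon\theta(s)\,q\sinh q\ne0 .
\]
In that case, if $v_0$ is any solution of the first two equations in \eqref{bvpe}, then
\begin{equation}\label{form}
v=v_0-\frac{\ell(v_0)+\varepsilon\theta(s)v_0'(1)}{D_\varepsilon(s)}\cosh(q\,\cdot).
\end{equation}

As $|s|\to\infty$ we have $\theta(s)\to1$, and eventually $|\arg q|\le\pi/3$. Hence there is $s_0$, independent of $\varepsilon$, such that
\[
e^{-q}D_\varepsilon(s)=2^{-d}(1+e^{-2q/d})^d+\tfrac12\varepsilon q\,\theta(s)(1-e^{-2q})
\]
has real part at least $2^{-d-1}$ for $|s|\ge s_0$. For such $s$, take the solution $v_0$ with $v_0'(1)=0$. The Neumann Laplacian is self-adjoint and nonpositive, so $\|v_0\|\le c|q|^{-2}\|g\|$ and $\|v_0'\|\le c|q|^{-1}\|g\|$. By \eqref{trace}, $|\ell(v_0)|\le c|q|^{-3/2}\|g\|$. Also $\|\cosh(q\,\cdot)\|\le c|q|^{-1/2}|e^q|$. Thus \eqref{form} gives \eqref{res} for $|s|\ge s_0$.

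The zeros of $D_0$ are $s=a-\pi^2d^2(j+\frac12)^2$, $j\ge0$. They lie to the left of $-b$ by \eqref{defb}. So for $|s|\le s_0$ and small $\varepsilon$, $|D_\varepsilon(s)|$ is bounded away from zero. Now use \eqref{form} with
\[
v_0(x)=-\int_0^x\frac{\sinh(q(x-x'))}{q}\,g(x')dx'.
\]
This gives \eqref{res} for $|s|\le s_0$, and also the convergence for each fixed $s$. Both claims are proved.

{\bf Step 2: The high-gain limit.} The operator $G_0(s)$ is the resolvent of $v\mapsto v''+av$ on the dense domain $\{v\in H^2(0,1):v'(0)=0,\ \ell(v)=0\}$. By \eqref{res}, this operator generates an analytic semigroup $T_0$ with $\|T_0(t)\|\le ce^{-bt}$, see \cite[Chapter 2]{Lun}. Fix $\mu$ with $\bar\sigma^2<\mu<2b$, and define an equivalent Hilbert norm on $H$ by
\[
\|g\|_\mu^2=\|g\|^2+\mu\int_0^\infty e^{\mu t}\|T_0(t)g\|^2dt .
\]
The semigroup property and Tonelli's theorem give
\begin{equation}\label{T0}
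\int_0^\infty\|T_0(t)g\|_\mu^2dt=\int_0^\infty e^{\mu t}\|T_0(t)g\|^2dt\le\mu^{-1}\|g\|_\mu^2 .
\end{equation}

Let $\varepsilon=1/k$ and $\re s\ge0$. Consider the resolvent equation of $\mathbb T_k$ with right-hand side $(g,0)$ and unknown $(v,\eta)$. The boundary condition $v'(1)=-k\ell(v)-C\eta$ turns its second component into $(sI-A-LC)\eta=Lv'(1)$. Eliminating $\eta$ leaves exactly \eqref{bvpe}. By Step 1, for large $k$ the generator has no eigenvalue with $\re s\ge0$. Since $\mathbb T_k$ is analytic and the resolvent is compact, $\mathbb T_k$ is exponentially stable.

Let $T_\varepsilon(t)g$ be the first component of $\mathbb T_k(t)(g,0)$. Its Laplace transform is $G_\varepsilon(s)g$. By Plancherel's theorem,
\[
\int_0^\infty\|(T_\varepsilon(t)-T_0(t))g\|^2dt\le\frac{\|g\|^2}{2\pi}\int_{\mathbb R}\|G_\varepsilon(\ii\omega)-G_0(\ii\omega)\|^2d\omega .
\]
The last integral tends to zero with $\varepsilon$, by Step 1 and dominated convergence. In view of \eqref{T0}, there are $k_0$ and $\Gamma$ with $\bar\sigma^2\Gamma<1$ such that
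\begin{equation}\label{gain}
\int_0^\infty\|T_\varepsilon(t)g\|_\mu^2dt\le\Gamma\|g\|_\mu^2\qquad\text{for all }g\in H,\ k\ge k_0 .
\end{equation}

{\bf Step 3: The stochastic loop.} Fix $k\ge k_0$. From now on $c$ may depend on $k$, but not on $\sigma\in[-\bar\sigma,\bar\sigma]$. Put $V(t)=\|y(t)\|^2+|\eta(t)|^2$. The mild form of \eqref{err} is
\begin{equation}\label{mild}
(y,\eta)(t)=\mathbb T_k(t)(y_0,\eta(0))+\sigma\int_0^t\mathbb T_k(t-\tau)(y(\tau),0)dB(\tau).
\end{equation}
Apply It\^o's isometry to the first component in the norm $\|\cdot\|_\mu$. With \eqref{gain}, this gives, for every $t_1>0$,
\[
\E\int_0^{t_1}\|y\|_\mu^2dt\le c\,\E V(0)+\bar\sigma^2\Gamma\,\E\int_0^{t_1}\|y\|_\mu^2dt .
\]
Hence $\E\int_0^\infty\|y\|^2dt\le c\,\E V(0)$. Using \eqref{mild} again, together with the exponential stability of $\mathbb T_k$, we obtain
\begin{equation}\label{L2}
\E\int_0^\infty V(t)dt\le c\,\E V(0).
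\end{equation}

Finally, It\^o's formula and \eqref{trace} give
\[
V(t)\le V(0)+c\int_0^tV(\tau)d\tau+2\sigma\int_0^t\|y(\tau)\|^2dB(\tau).
\]
By the Burkholder--Davis--Gundy and Young inequalities, the expected supremum of the last term over $[0,t_1]$ is at most $\frac12\E\sup_{[0,t_1]}V+c\,\E\int_0^{t_1}Vdt$. The quantity $\E\sup_{[0,t_1]}V$ is finite, so it can be absorbed on the left. By \eqref{L2}, $\E\sup_{[0,t_1]}V\le c\,\E V(0)$ with $c$ independent of $t_1$. Letting $t_1\to\infty$ proves \eqref{supest}. \hfill$\Box$

\end{document}
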